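# Adaptive Random Walk Gradient Descent at the Optimal Network Cost for Sparse Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Li and Wang (2022) bound the number of hops that adaptive random walk gradient descent needs on smooth convex problems by $\tilde O((t_P/\epsilon)^{1/(1-\alpha)})$. Here $t_P$ measures how slowly the walk mixes, and $\alpha\in(0,1/2]$ measures how sparse the gradients are. We give a method that needs $\tilde O(\kappa/\epsilon)$ hops for every $\alpha<1/2$, and $\tilde O(\kappa/\epsilon^2)$ hops in general. The constant $\kappa$ is defined by hitting times of sets of agents that use a common coordinate. It is at most three times the mixing time, and it can stay bounded while the mixing time grows polynomially with the network. The method needs no knowledge of the walk, the sparsity pattern, the smoothness or the noise. We also prove that $\kappa$ is the optimal network constant, up to logarithmic factors, for every irreducible walk with uniform stationary distribution and every sparsity pattern.

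## 1. Introduction

Let $\mathcal V=\{1,\dots,n\}$ be the agents of a communication graph, and let $\mathcal K\subset\mathbb R^d$ be convex and compact. The agents want to solve

$$\min_{x\in\mathcal K} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi),\tag{1}$$

where only agent $i$ has access to $f_i$. In a random walk method, a token carries the model along a Markov chain $i_0,i_1,\dots$ with transition matrix $P$. The cost is the number $K$ of hops. The known guarantees fall into three groups.

- (i) **Mixing-time bounds.** For convex losses the error is $\tilde O(\sqrt{\tau/K})$, where $\tau$ is the mixing time (Duchi et al., 2012; Dorfman & Levy, 2022; Solodkin et al., 2024).
- (ii) **Bounds with memory at every agent.** Storing a vector at each agent gives faster rates for exact local gradients, once the walk has had time to reach all agents (Mao et al., 2020; Even, 2023).
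- (iii) **Bounds for sparse gradients.** Adaptive step sizes improve the dependence on $K$ when the accumulated gradients grow slowly (Sun et al., 2022).

We are concerned with the third group. Starting from $x^1\in\mathcal K$ and $m^0=v^0=0$, Sun et al. (2022) iterate

$$\begin{aligned}&g^k=\nabla f_{i_k}(x^k),\qquad m^k=\theta m^{k-1}+(1-\theta)g^k,\qquad v^k=v^{k-1}+[g^k]^2,\\&B_k=\operatorname{Diag}(v^k+\delta)^{1/2},\qquad x^{k+1}=\arg\min_{x\in\mathcal K}\|x-x^k+\eta B_k^{-1}m^k\|_{B_k}.\end{aligned}\tag{2}$$

Their sparsity condition is

$$\Gamma_K:=\mathbb E\|(v^K+\delta)^{1/2}\|_1=O(K^\alpha),\qquad 0<\alpha\le\tfrac12.\tag{3}$$

Put $t_P=\max\{1,1/\ln(1/\|P-\Pi\|_2)\}$, where $\Pi=\mathbf 1\mathbf 1^\top/n$. Their Theorem 3.1 takes $\eta=\tilde\Theta(1/t_P)$ and bounds the error by $\tilde O(t_PK^{\alpha-1})$. The resulting complexity is

$$K=\tilde O\big((t_P/\epsilon)^{1/(1-\alpha)}\big).\tag{4}$$

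In (4), even very sparse problems pay for the mixing of the whole network. This leads to the following question.

*On a given network, what does the random walk cost when the gradients are sparse? Can a method attain that cost without knowing the network?*

We identify the cost and attain it up to logarithmic factors.

### 1.1. Notation

The norm $\|\cdot\|$ is Euclidean, and $\|x\|_B^2=x^\top Bx$. Powers of vectors are taken coordinatewise. We fix a minimizer $x^*$ of (1) and write $\Delta(x)=f(x)-f(x^*)$. The uniform distribution on $\mathcal V$ is $\pi$, and $\pi(\phi)=\frac1n\sum_i\phi(i)$. The subscripts in $\mathbb E_i$ and $\mathbb E_\pi$ specify the law of $i_0$.

The letter $C$ denotes an absolute constant that may change from line to line. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms, including $\log n$ when $\tau$ is compared with $t_P$.

### 1.2. Anchored adaptive random walk gradient descent

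Algorithm 1 runs in stages. Each stage estimates the gradient at an anchor $y$, runs adaptive dual averaging on gradient differences with several batch lengths, and keeps the best result.

In stage $s$, the instruction $\mathrm{Wait}(b)$ moves the token for $U_1+\dots+U_{4s}$ hops without computing. The $U_l$ are independent and uniform on $\{0,\dots,b-1\}$. These hops count toward $K$.

**Algorithm 1** Anchored Adaptive Random Walk Gradient Descent

**Require:** $y^1\in\mathcal K$ and $D\ge\operatorname{diam}\mathcal K$, with $D>0$. For $s=1,2,\dots$, put $y=y^s$ and do the following.

- **step 1:** $\mathrm{Wait}(2^s)$. Let $a$ be the average of $\nabla f_i(y)$ over the next $s^22^s$ agents on the walk.
- **step 2:** For each $b\in\{1,2,4,\dots,2^s\}$, set $N=2^s/b$, $u^0=0$, $v^0=0$, and carry out (a) and (b).
  - **(a)** For $k=1,\dots,N$, choose
$$x^k\in\arg\min_{x\in\mathcal K}\Big\{\langle ka+u^{k-1},x\rangle+\frac{\sqrt{v^{k-1}}}{2D}\|x-y\|^2\Big\}.$$
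  Then $\mathrm{Wait}(b)$, and let $g^k$ be the average of $\nabla f_i(x^k)-\nabla f_i(y)$ over the next $b$ agents. Set $u^k=u^{k-1}+g^k$ and $v^k=v^{k-1}+\|g^k\|^2$.
  - **(b)** Form the candidate $c_b=\frac1N\sum_kx^k$, and $\mathrm{Wait}(2^s)$. Let $q_b$ be the average of $\nabla f_i(y+U(c_b-y))-\nabla f_i(y)$ over the next $s2^s$ agents, with a fresh uniform $U\in[0,1]$ at each hop. The score of $c_b$ is $\langle a+q_b,c_b-y\rangle$.
- **step 3:** Let $y^{s+1}$ be the first candidate with the smallest score.

Ties in (a) are resolved by taking the minimizer nearest to $y$. The token holds $O(d)$ numbers, and each hop uses at most two gradients. Agents need neither memory nor identifiers.

Stage $s$ takes at most $(4s+s^2)2^s+(s+1)(9s+1)2^s\le25s^22^s$ hops. For a budget $K\ge100$, let $J$ be the largest integer with $50J^22^J\le K$. The output $\hat x_K:=y^{J+1}$ is then always available within $K$ hops.

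### 1.3. Comparison with existing theoretical works

| Reference | General case | Under (3) with $\alpha<1/2$ | Walk unknown |
|---|---|---|---|
| Sun et al. (2022) | $t_P^2/\epsilon^2$ | $(t_P/\epsilon)^{1/(1-\alpha)}$ | × |
| Duchi et al. (2012); Solodkin et al. (2024) | $\tau/\epsilon^2$ | $\tau/\epsilon^2$ | × |
| Dorfman & Levy (2022) | $\tau/\epsilon^2$ | $\tau/\epsilon^2$ | √ |
| This paper | $\kappa/\epsilon^2$ | $\kappa/\epsilon$ | √ |

*Table 1. Hops needed for error $\epsilon$, omitting logarithms and constants of the losses. We always have $\kappa\le3\tau=\tilde O(t_P)$.*

The factor $\tau$ is optimal in the worst case over dense problems (Duchi et al., 2012). That lower bound does not describe a given network with a given sparsity pattern. Section 2 has an example with $\kappa=O(1)$ and $\tau\asymp n^{2/3}$.

The bound of Solodkin et al. (2024) is $\tilde O(LD^2/K^2+\sigma D\sqrt{\tau/K})$, where $\sigma$ bounds $\|\nabla f_i-\nabla f\|$ everywhere. Our leading term in (7) is at most $C\sigma D\sqrt{\tau/K}$ and involves only the gradients at $x^*$. Their lower-order term is smaller than ours, so their bound can be better when the agents are nearly identical. They also require smoothness and convexity only of $f$.

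Even (2023) obtains bounds in terms of the noise at the optimum for strongly convex losses. He also proves lower bounds from the time needed to hit single agents. Our lower bound applies that idea to sets of agents.

The step from $\tau$ to $\kappa$ rests on two facts about a set of agents $\mathcal S$. First, the hitting times of its subsets control the variance of walk averages of every function supported on $\mathcal S$. Second, the same hitting times control how soon the entire walk forgets its starting point. Neither fact needs reversibility or aperiodicity.

### 1.4. More related works

**Hitting times and mixing.** For $\mathcal S=\mathcal V$, the quantity (5) below is a classical measure of mixing (Aldous, 1982; Aldous et al., 1997; see also Peres & Sousi, 2015). Our variance inequality combines the level-set argument behind Maz'ya's (2011) capacitary inequalities with a resolvent and martingale decomposition in the manner of Kipnis & Varadhan (1986).

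**Adaptive and variance-reduced methods.** Duchi et al. (2013) determine optimal rates for sparse i.i.d. data. Our inner loop is the scale-free form (Orabona & Pál, 2018) of adaptive dual averaging (Duchi et al., 2011). The anchor comes from SVRG (Johnson & Zhang, 2013) and its streaming versions (Frostig et al., 2015; Jiang & Pananjady, 2026). Li et al. (2023) use it for Markovian policy evaluation. Discarding dependent samples is studied by Nagaraj et al. (2020), and tuning by a grid and validation by Attia & Koren (2024). The use of smoothness to bound noise by suboptimality follows Srebro et al. (2010).

### 1.5. Our contributions

- We prove a convergence bound in which $\kappa$ replaces the mixing time, for a method that needs no information about the walk.
- We improve (4) to $\tilde O(\kappa/\epsilon)$ for every $\alpha<1/2$. We also improve it when (3) is assumed at only one horizon.
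- We show that $\kappa$ cannot be improved on any network. This addresses the request for a lower bound in Sun et al. (2022).
- We extend the upper bound to stochastic local gradients.

## 2. Assumptions

We use the assumptions of Theorem 3.1 of Sun et al. (2022), with aperiodicity removed.

**Assumption 1.** *The matrix $P$ is irreducible and has stationary distribution $\pi$. The initial agent $i_0$ is arbitrary.*

**Assumption 2.** *The set $\mathcal K$ is convex and compact, with diameter at most $D$. Each $f_i$ is convex on $\mathbb R^d$.*

**Assumption 3.** *Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$, where $L>0$.*

A *sparsity pattern* is a family of nonempty sets $\mathcal S_1,\dots,\mathcal S_d\subseteq\mathcal V$ such that $f_i$ does not depend on $x_j$ when $i\notin\mathcal S_j$. This is no extra assumption, because $\mathcal S_j=\mathcal V$ is always allowed.

Let $T_A=\min\{t\ge1:i_t\in A\}$ and $H(A)=\max_i\mathbb E_iT_A$. Define

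$$\kappa(\mathcal S)=\max_{\emptyset\ne A\subseteq\mathcal S}\pi(A)H(A),\tag{5}$$

and put

$$\kappa_j=\kappa(\mathcal S_j),\qquad\kappa=\max_j\kappa_j,\qquad h=\min_j\frac{\kappa_j}{\pi(\mathcal S_j)}.$$

Every agent has mean return time $n$, so $\kappa(\mathcal S)\ge1$. Equality holds for i.i.d. sampling.

For an aperiodic walk, let $\tau=\min\{t\ge1:\max_i\|P^t(i,\cdot)-\pi\|_{TV}\le1/4\}$. Any two rows of $P^t$ are then within total variation distance $2^{-\lfloor t/\tau\rfloor}$ (Levin & Peres, 2017, Chapter 4).

**Proposition 2.1.** *For an aperiodic walk satisfying Assumption 1,*
$$\kappa(\mathcal S)\le3\tau\le3\lceil t_P\ln(2\sqrt n)\rceil.$$
*If $P$ is also symmetric, then $\kappa(\mathcal S)\le12\max_{i\in\mathcal S}\sum_{t=0}^{\tau-1}P^t(i,\mathcal S)$.*

Thus a symmetric walk pays only for its visits to $\mathcal S_j$ during one mixing time. Three examples show the size of the gain.

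- **Three-dimensional torus.** For the lazy walk on a torus of side $\ell$, we have $\tau\asymp\ell^2=n^{2/3}$ and the standard estimate $\sum_{t<\tau}P^t(i,i')\le C/(1+\operatorname{dist}(i,i'))$. If the agents in each $\mathcal S_j$ are at least $r$ apart, summing over dyadic shells gives $\kappa\le C(1+\ell^2/r^3)$. For $r=\ell^{2/3}$ we get $\kappa=O(1)$, although a coordinate may be shared by order $n^{1/3}$ agents.
- **Ring.** For the lazy walk, $H(A)\le Cn^2$. Hence $\kappa_j\le Cn|\mathcal S_j|$, whereas $\tau\asymp n^2$.
- **One-way ring.** If the token stays or moves clockwise with equal probability, then $\kappa\le2n$ even for dense problems, whereas $\tau\asymp n^2$.

## 3. Main Theory

### 3.1. Upper bound

The bound uses the following quantities at the optimum:

$$\sigma_j^2=\frac1n\sum_i(\partial_jf_i(x^*))^2,\qquad\sigma_*^2=\sum_j\sigma_j^2,\qquad G_*=\max_i\|\nabla f_i(x^*)\|.$$

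With $D_j=\max_{x\in\mathcal K}|x_j-x_j^*|$, set

$$\Psi=\min\Big\{\sum_jD_j\sqrt{\kappa_j\sigma_j^2},\ \ D\Big(\sum_j\kappa_j\sigma_j^2\Big)^{1/2}\Big\}\le D\sigma_*\sqrt\kappa.$$

For the sharper form of the theorem, let $Z_b=\frac1b\sum_{t=1}^b\nabla f_{i_t}(x^*)-\nabla f(x^*)$ and define

$$W=\sup_{b\ge1}\sqrt b\;\mathbb E_\pi\max_{x\in\mathcal K}\langle Z_b,x^*-x\rangle,\qquad\gamma=\max_{x\in\mathcal K}\langle\nabla f(x^*),x-x^*\rangle.$$

**Theorem 3.1.** *Under Assumptions 1–3, the output of Algorithm 1 satisfies, for every $K\ge100$,*

$$\mathbb E\Delta(\hat x_K)\le C\Big(\frac{\Psi\log K}{\sqrt K}+\frac{\kappa LD^2\log^2K}{K}+\frac{G_*D}{K^2}\Big).\tag{6}$$

*More precisely, $W\le C\Psi$, $\gamma\le\Psi/\sqrt h$, and*

$$\mathbb E\Delta(\hat x_K)\le C\Big(\frac W{\sqrt K}+\frac{\kappa LD^2\log^2K}K+\frac{G_*D}{K^2}+\gamma\min\Big\{1,\frac{h\log^2K}K\Big\}^3\Big).\tag{7}$$

The network enters (6) only through the $\kappa_j$. There is no hidden dependence on $n$, $d$ or $\tau$. In the torus example, (6) is the same as under i.i.d. sampling, up to an absolute constant.

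The leading term of (7) has no logarithm. Its last term vanishes when $x^*$ is an interior point.

### 3.2. Sparse gradients

Condition (3) concerns the trajectory of iteration (2). To compare the two theorems under the same hypothesis, we turn it into a statement about the problem. Let $G=\max_{i,\,x\in\mathcal K}\|\nabla f_i(x)\|$.

**Proposition 3.2.** *Let Assumptions 1–3 hold for an aperiodic walk, and run (2) with $0<\eta\le1$, $0\le\theta<1$ and $\delta>0$. For $K\ge2$ and $T=\tau\lceil\log_2K\rceil$,*

$$K\sigma_*^2\le c\,\big(\Gamma_K^2+(\eta^{-1}+\eta^2T^2)\Gamma_K+T\big),\tag{8}$$

*where $c$ depends only on $L,D,G,\theta,\delta$. Conversely, if $\sigma_*=0$, then $\sup_K\Gamma_K$ is bounded by a constant independent of the walk.*

**Corollary 3.3.** *Under the assumptions of Proposition 3.2, Algorithm 1 has the following guarantees.*

1. *It reaches expected error $\epsilon$ in $\tilde O(\kappa/\epsilon^2)$ hops, with $L,D,G$ treated as constants.*
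2. *If (3) holds for all $K$ with some $\alpha<1/2$, it reaches expected error $\epsilon$ in $\tilde O(1+\kappa LD^2/\epsilon)$ hops.*
3. *If (3) holds just at the budget $K$, with $\eta=\tilde\Theta(1/t_P)$, its expected error is*
$$\tilde O\big(\sqrt\kappa\,K^{\alpha-1}+\sqrt{\kappa t_P}\,K^{\alpha/2-1}\big).$$

Part 2 holds because (3), imposed at all horizons with $\alpha<1/2$, forces the agents to share a minimizer. Part 3 also covers $\sigma_*>0$. Its first term improves the network factor in the earlier bound $\tilde O(t_PK^{\alpha-1})$, and its second term improves the power of $K$. So the result is stronger even when $\kappa\asymp t_P$.

### 3.3. Lower bound

Here a *method* is any randomized rule that knows $P$, $\mathcal K$, $L$ and the sparsity pattern. It may observe the path and the entire functions $f_{i_0},\dots,f_{i_K}$. This includes methods with memory at every agent.

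**Theorem 3.4.** *Let $n\ge4$. Fix any walk satisfying Assumption 1, any sparsity pattern, and any coordinate $j$. Let $\mathcal K$ be the ball of diameter $D$ centered at the origin. There are a horizon $K\ge1$ and an initial agent for which every method has:*

1. *an instance with $\sigma_*=0$ on which its expected error is at least $\kappa_jLD^2/(288K)$;*
2. *for each $\sigma>0$, an instance with $\sigma_*=\sigma_j=\sigma$ on which its expected error is at least $D\sigma\sqrt{\kappa_j/K}/17=\Psi/(17\sqrt K)$.*

*All these instances satisfy Assumptions 2–3 and respect the pattern.*

Thus neither of the first two terms of (6) admits a network constant that is smaller by more than logarithmic factors. For aperiodic walks, Proposition 3.2 shows that the instances in part 1 satisfy (3) for every $\alpha>0$. Hence Corollary 3.3(2) is optimal in the same sense.

The theorem gives one horizon per network. Some restriction is necessary, since a method of this kind knows $f$ after visiting every agent. On the lazy complete graph $P=(1-1/\kappa)I+\Pi/\kappa$, both lower bounds hold up to constants at every horizon $\kappa/\pi(\mathcal S_j)\le K\le n\kappa/4$.

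## 4. Extension to Stochastic Local Gradients

Suppose that each visited agent draws a fresh $\xi\sim\mathcal D_i$ and uses $\nabla F_i(\cdot;\xi)$ for both evaluations at that hop.

**Proposition 4.1.** *In addition to Assumptions 1–3, let each $F_i(\cdot;\xi)$ be convex and $L$-smooth and respect the sparsity pattern. Suppose that*
$$\varsigma_j^2:=\frac1n\sum_i\operatorname{Var}\big(\partial_jF_i(x^*;\xi)\big)<\infty.$$
*Then Theorem 3.1 holds with $\kappa_j\sigma_j^2+\varsigma_j^2$ in place of $\kappa_j\sigma_j^2$, with $G_*=\max_i\mathbb E\|\nabla F_i(x^*;\xi)\|$, and with $Z_b$ formed from the sampled gradients.*

The local variance $\varsigma_j^2$ is not multiplied by a network constant.

## 5. Concluding Remarks

For smooth convex losses, the optimal network constant in the rates $K^{-1/2}$ and $K^{-1}$ is determined by hitting times within the coordinate supports. One method attains it, up to logarithms, on all networks. Our guarantees are for Algorithm 1, and we do not claim them for iteration (2).

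Three questions remain. 1) Can the factor $\log^2K$ be removed? 2) Can the method dispense with the diameter $D$? 3) Does $\kappa$ also govern the nonconvex problem, which we have not treated?

---

# Supplementary Materials

We use two standard facts. If $(I-P)u=g$, optional stopping gives

$$u(i)=\mathbb E_iu(i_{T_A})+\mathbb E_i\sum_{t=0}^{T_A-1}g(i_t).\tag{9}$$

Smoothness, convexity and the optimality of $x^*$ give, for $x\in\mathcal K$,

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L\big(\Delta(x)-\langle\nabla f(x^*),x-x^*\rangle\big)\le2L\Delta(x).\tag{10}$$

## A. Proof of the Upper Bound

### A.1. Technical lemmas

**Lemma A.1.** *Let $\mathcal S\subseteq\mathcal V$ be nonempty. If $\pi(g)=0$, then $(I-P)u=g$ has a solution with $\|u\|_\infty\le2\kappa(\mathcal S)\|g\|_\infty/\pi(\mathcal S)$.*

*Consequently, after $\mathrm{Wait}(b)$ in stage $s$ with $b\ge8h$, the law of the current agent, given the history before the wait, is within $16^{-s}$ of $\pi$ in total variation.*

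**Lemma A.2.** *If $\phi:\mathcal V\to\mathbb R$ vanishes outside $\mathcal S$, then for every $b\ge1$,*
$$\operatorname{Var}_\pi\Big(\sum_{t=1}^b\phi(i_t)\Big)\le C\,\kappa(\mathcal S)\,b\,\pi(\phi^2).$$

In stage $s$ we write $\lambda=\kappa LD^2/2^s$.

**Lemma A.3.** *Let $x,x'\in\mathcal K$ be determined before a wait in stage $s$ with parameter at least $8h$. Let $\bar g$ average $\nabla f_i(X)-\nabla f_i(x')$ over the next $b\le8^s$ agents. Here either $X=x$, or $X$ is drawn uniformly from $[x',x]$ afresh at each hop. Put $\mu=\mathbb E_X\nabla f(X)-\nabla f(x')$ and $\Lambda=\Delta(x)+\Delta(x')+\lambda$. Conditionally on the history before the wait,*
$$\|\mathbb E\bar g-\mu\|\le2LD\,16^{-s},\qquad\mathbb E\|\bar g-\mu\|^2\le\frac{C\kappa L\Lambda}b,\qquad\|\mu\|^2\le\frac{8\kappa L\Lambda}h.$$

**Lemma A.4.** *The iterates of step 2(a) satisfy $\sum_{k=1}^N\langle a+g^k,x^k-x^*\rangle\le\frac52D\sqrt{v^N}$.*

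### A.2. Proof of Theorem 3.1

**Preliminary bounds.** For $x\in\mathcal K$ and any $z$,
$$|\langle z,x-x^*\rangle|\le\min\Big\{\sum_jD_j|z_j|,\ D\|z\|\Big\}.$$
Lemma A.2 gives $\mathbb E_\pi (Z_b)_j^2\le C\kappa_j\sigma_j^2/b$, so $W\le C\Psi$. By Cauchy–Schwarz,
$$(\partial_jf(x^*))^2\le\pi(\mathcal S_j)\sigma_j^2\le\kappa_j\sigma_j^2/h,$$
so $\gamma\le\Psi/\sqrt h$.

Since $f_i$ ignores the coordinates $j$ with $i\notin\mathcal S_j$, smoothness gives
$$f_i(x)\le f_i(x^*)+\langle\nabla f_i(x^*),x-x^*\rangle+\frac L2\sum_{j:\,i\in\mathcal S_j}(x_j-x_j^*)^2.$$
Averaging over $i$ and using $\pi(\mathcal S_j)\le\kappa/h$, we obtain

$$\Delta(x)\le\gamma+\frac{\kappa LD^2}{2h}\qquad\text{for all }x\in\mathcal K.\tag{11}$$

Now fix a stage with $2^s\ge8h$ and condition on the history before it. Define
$$\zeta=a-\nabla f(y),\qquad F=f+\langle\zeta,\cdot\rangle,\qquad\omega=\max_{x\in\mathcal K}\langle\zeta,x^*-x\rangle\ge0.$$
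Then

$$\Delta(x)\le F(x)-F(x^*)+\omega\qquad\text{for all }x\in\mathcal K.\tag{12}$$

**The anchor.** Write $\zeta=Z+\zeta'$, where $Z$ averages $\nabla f_i(x^*)-\nabla f(x^*)$ over the batch of step 1. The variable $\max_x\langle Z,x^*-x\rangle$ lies in $[0,2G_*D]$. By Lemma A.1, its expectation exceeds its stationary expectation by at most $2G_*D16^{-s}$.

The vector $\zeta'$ is the error $\bar g-\mu$ of Lemma A.3 with $(x,x')=(y,x^*)$. Therefore

$$\mathbb E\omega\le\frac W{s2^{s/2}}+2G_*D16^{-s}+C\sqrt{\lambda(\Delta(y)+\lambda)}.\tag{13}$$

**One good candidate.** Let $b$ be the power of two in $[8h,16h)$. Then $b\le2^s$, so step 2 tries it. For that run, put
$$E_1=\frac1N\sum_k\mathbb E\Delta(x^k),\qquad E_2=\frac1N\sum_k\mathbb E[F(x^k)-F(x^*)].$$
By (12), $E_1\le E_2+\mathbb E\omega$. Since $1/h\le16/b$, Lemma A.3 gives
$$\mathbb E\|g^k\|^2\le\frac{C\kappa L}b\big(\mathbb E\Delta(x^k)+\Delta(y)+\lambda\big).$$
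It also shows that the conditional mean of $a+g^k$ is within $2LD16^{-s}$ of $\nabla F(x^k)$. Convexity, Lemma A.4, Jensen's inequality and $Nb=2^s$ now yield
$$E_2\le\frac{5D}{2N}\sqrt{\mathbb Ev^N}+2\lambda\le C\sqrt{\lambda(E_1+\Delta(y)+\lambda)}\le\frac{E_1+\Delta(y)}{50}+C\lambda.$$
Substituting $E_1\le E_2+\mathbb E\omega$, we get

$$E_2\le\frac{\mathbb E\omega+\Delta(y)}{49}+C\lambda,\qquad E_1\le\frac{50\,\mathbb E\omega+\Delta(y)}{49}+C\lambda.\tag{14}$$

By convexity, $\mathbb E\Delta(c_b)\le E_1$ and $\mathbb E[F(c_b)-F(x^*)]\le E_2$.

**Selection.** Integrating $\nabla F$ along the segment $[y,c]$ shows that the score of a candidate $c$ equals
$$F(c)-F(y)+\langle e_c,c-y\rangle,$$
where $e_c$ is the error $\bar g-\mu$ of its scoring batch. Put $\Lambda_c=\Delta(c)+\Delta(y)+\lambda$. Young's inequality gives
$$|\langle e_c,c-y\rangle|\le\frac{\Lambda_c}{50}+\Xi,\qquad\Xi:=\frac{25}2\sum_{c'}\frac{D^2\|e_{c'}\|^2}{\Lambda_{c'}},$$
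where the sum runs over the $s+1$ candidates. Each candidate is determined before its scoring wait. Lemma A.3 with batch length $s2^s$ therefore gives $\mathbb E\Xi\le C(s+1)\lambda/s\le C\lambda$.

The selected point $y^+=y^{s+1}$ has a score no larger than that of $c_b$. Hence
$$F(y^+)\le F(c_b)+\frac{\Lambda_{y^+}+\Lambda_{c_b}}{50}+2\Xi.$$
Together with (12), this gives
$$\tfrac{49}{50}\,\mathbb E\Delta(y^+)\le\mathbb E\omega+E_2+\frac{E_1+2\Delta(y)}{50}+C\lambda.$$
By (14), $\mathbb E\Delta(y^+)\le2\mathbb E\omega+\Delta(y)/16+C\lambda$.

Insert (13), bound its square-root term by $\Delta(y)/32+C\lambda$, and remove the conditioning. Whenever $2^s\ge8h$, we obtain

$$\mathbb E\Delta(y^{s+1})\le\frac18\mathbb E\Delta(y^s)+\frac{2W}{s2^{s/2}}+\frac{C\kappa LD^2}{2^s}+4G_*D16^{-s}.\tag{15}$$

**Summing over stages.** Iterate (15) from $s_0=\lceil\log_2(8h)\rceil$ to $J$. Use (11) for $y^{s_0}$, and use $J/s\le2^{J-s}$ to sum the terms containing $W$. This gives
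$$\mathbb E\Delta(y^{J+1})\le\Big(\gamma+\frac{\kappa LD^2}{2h}\Big)\min\Big\{1,\frac{8h}{2^J}\Big\}^3+C\Big(\frac W{J2^{J/2}}+\frac{\kappa LD^2}{2^J}+\frac{G_*D}{8^J}\Big).$$
If $J<s_0$, the same inequality follows directly from (11).

We have $K\le400J^22^J$ and $J\le\log_2K$. Applying $\min\{1,z\}^3\le z$ to the part containing $\kappa LD^2/h$ proves (7). Applying $\min\{1,z\}^3\le\sqrt z$ to the last term of (7) proves (6). ∎

## B. Proofs of the Results on Sparsity and Optimality

### B.1. Proof of Proposition 2.1

Let $g=1_A-\pi(A)$ and $u=\sum_{t\ge0}P^tg$. The oscillation of $u$ is at most $\sum_t2^{-\lfloor t/\tau\rfloor}=2\tau$. For $i\notin A$, identity (9) gives $\pi(A)\mathbb E_iT_A\le2\tau$. Conditioning on the first hop covers starts in $A$, so $\pi(A)H(A)\le1+2\tau\le3\tau$.

The bound on $\tau$ follows from $\|P^t(i,\cdot)-\pi\|_{TV}\le\frac12\sqrt n\,\|P-\Pi\|_2^t$.

If $P$ is symmetric, then
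$$P^{2\tau}(i,i')\ge\sum_z\min\{P^\tau(i,z),P^\tau(i',z)\}^2\ge\frac1{4n}.$$
Let $M=\max_{i\in\mathcal S}\sum_{t<\tau}P^t(i,\mathcal S)$ and $A\subseteq\mathcal S$. Counting visits to $A$ at times $1,\dots,\tau$ gives $\tau\pi(A)\le M\,\mathbb P_\pi(T_A\le\tau)$. So from every start, the walk hits $A$ within $3\tau$ hops with probability at least $\tau\pi(A)/(4M)$. Hence $H(A)\le12M/\pi(A)$. ∎

### B.2. Proof of Proposition 3.2

In this proof, $x^k$, $g^k$ and $m^k$ refer to (2), and sums run over $k\le K$. Put $\hat\Gamma=\operatorname{tr}B_K\ge\sqrt\delta$, so that $\mathbb E\hat\Gamma=\Gamma_K$.

**Pathwise bounds.** Jensen's inequality, the monotonicity of $B_k$, and the usual AdaGrad summation give
$$\sum_k\|m^k\|_{B_k^{-1}}^2\le\sum_k\|g^k\|_{B_k^{-1}}^2\le2\hat\Gamma.$$
The projection is nonexpansive in $\|\cdot\|_{B_k}$. Thus $\|x^{k+1}-x^k\|_{B_k}\le\eta\|m^k\|_{B_k^{-1}}$, and
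$$2\eta\langle m^k,x^k-x^*\rangle\le\|x^k-x^*\|_{B_k}^2-\|x^{k+1}-x^*\|_{B_k}^2+\eta^2\|m^k\|_{B_k^{-1}}^2.$$
Summing these estimates yields

$$\sum_k\|x^{k+1}-x^k\|^2\le\frac{2\eta^2\hat\Gamma}{\sqrt\delta},\qquad\sum_k\langle m^k,x^k-x^*\rangle\le\Big(\frac{D^2}{2\eta}+\eta\Big)\hat\Gamma.\tag{16}$$

Following Alacaoglu et al. (2020), write $g^k=m^k+\frac\theta{1-\theta}(m^k-m^{k-1})$. Summation by parts gives
$$\sum_k\langle m^k-m^{k-1},x^k-x^*\rangle=\langle m^K,x^{K+1}-x^*\rangle+\sum_k\langle m^k,x^k-x^{k+1}\rangle\le GD+2\eta\hat\Gamma.$$
Therefore

$$\sum_k\langle g^k,x^k-x^*\rangle\le c\hat\Gamma/\eta.\tag{17}$$

**Passing to the optimum.** Put
$$g_*^k=\nabla f_{i_k}(x^*),\qquad X^2=\sum_k\|g_*^k\|^2,\qquad Y^2=\sum_k\|g^k-g_*^k\|^2.$$
Then $X\le\hat\Gamma+Y$. Cocoercivity gives $Y^2\le L\sum_k\langle g^k-g_*^k,x^k-x^*\rangle$.

For $k>T$, the conditional law of $i_k$ given the path up to time $k-T$ is within $1/K$ of $\pi$. Since $\langle\nabla f(x^*),x^{k-T}-x^*\rangle\ge0$, we have
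$$-\mathbb E\langle g_*^k,x^{k-T}-x^*\rangle\le2GD/K.$$
By Cauchy–Schwarz and (16),
$$\sum_{k>T}\|g_*^k\|\,\|x^k-x^{k-T}\|\le c\,\eta TX\sqrt{\hat\Gamma}.$$
The first $T$ terms of $-\sum_k\langle g_*^k,x^k-x^*\rangle$ total at most $TGD$. Combining these estimates with (17) gives

$$\mathbb EY^2\le c\big(\Gamma_K/\eta+T+\eta T\sqrt{\Gamma_K\,\mathbb EX^2}\big).\tag{18}$$

**The size of $X$.** Let $M=K\sigma_*^2$. We may assume $M>3(T+1)G^2$, since otherwise (8) is immediate. Separating lags below $T$ from the others gives, for every $k$,
$$\mathbb E\Big[\sum_{l=k}^K\|g_*^l\|^2\,\Big|\,i_k\Big]\le M+(T+1)G^2\le\tfrac43M,\qquad\mathbb EX^2\ge M-(T+1)G^2\ge\tfrac23M.$$
The first inequality implies $\mathbb EX^2\le\frac43M$ and $\mathbb EX^4\le\frac83M\,\mathbb EX^2$. By Hölder's inequality,
$$(\mathbb EX)^2\ge\frac{(\mathbb EX^2)^3}{\mathbb EX^4}\ge\frac M6.$$
Hence $M\le12\Gamma_K^2+12\,\mathbb EY^2$. Insert (18) and absorb the term containing $\sqrt M$ by Young's inequality. This proves (8).

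Finally, suppose $\sigma_*=0$. Then $Y^2=\sum_k\|g^k\|^2\le c\hat\Gamma/\eta$ by (17). Also $\hat\Gamma^2\le d(d\delta+Y^2)$. Together these bound $\hat\Gamma$ independently of $K$ and of the walk. ∎

### B.3. Proof of Corollary 3.3

Part 1 follows from (6) and $\Psi\le DG\sqrt\kappa$.

For part 2, divide (8) by $K$ and let $K\to\infty$. This gives $\sigma_*=0$, so $\Psi=G_*=0$ in (6).

For part 3, we have $T=\tilde O(t_P)$, so (8) gives $K\sigma_*^2=\tilde O(K^{2\alpha}+t_PK^\alpha)$. Substitute this into $\Psi\le D\sigma_*\sqrt\kappa$. The other terms of (6) are absorbed because $1\le\kappa=\tilde O(t_P)$. ∎

### B.4. Proof of Theorem 3.4

Let $A\subseteq\mathcal S_j$ and $K\ge1$ satisfy $H(A)>3K$. Then some $i_0\notin A$ has $\mathbb P_{i_0}(T_A>K)\ge1/2$. Otherwise, repeated trials would give $H(A)\le1+2K\le3K$. Start the walk at this $i_0$.

Draw a uniform sign $\chi$, and set $f_i=0$ for $i\notin A$. On the event $\{T_A>K\}$, the output $x$ is independent of $\chi$.

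For part 1, put $f_i(x)=\frac L2(x_j-\chi D/2)^2$ for $i\in A$. All gradients vanish at $x^*=\chi De_j/2$. For a fixed $x$, the error averaged over $\chi$ is at least $\pi(A)LD^2/8$. One of the two signs therefore gives expected error at least

$$\pi(A)LD^2/16.\tag{19}$$

For part 2, put $f_i(x)=\chi\sigma x_j/\sqrt{\pi(A)}$ for $i\in A$. Then $\sigma_*=\sigma_j=\sigma$ and $D_j=D$. For a fixed $x$, the error averaged over $\chi$ is $D\sigma\sqrt{\pi(A)}/2$. One sign gives expected error at least

$$D\sigma\sqrt{\pi(A)}/4.\tag{20}$$

It remains to choose $A$ and $K$. Take a set attaining $\kappa_j$. If it has $H(A)\le3$, then $\kappa_j\le3$, and we replace it by a singleton in $\mathcal S_j$, which has $H(A)\ge n\ge4$. In either case,
$$H(A)>3,\qquad\pi(A)H(A)\ge\kappa_j/3.$$
Let $K=\lceil H(A)/3\rceil-1$. Then $K\ge1$ and $3K<H(A)\le6K$, so $\pi(A)\ge\kappa_j/(18K)$. Substituting into (19) and (20) proves the theorem.

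On the lazy complete graph, $H(A)=\kappa/\pi(A)$ for every nonempty $A\ne\mathcal V$. For each $K$ in the range stated after the theorem, take $A\subseteq\mathcal S_j$ of size $\lfloor n\kappa/(4K)\rfloor$. Then $H(A)\ge4K$ and $\pi(A)\ge\kappa/(8K)$, so (19) and (20) apply. ∎

## C. Proof of Proposition 4.1

Inequality (10) remains true for $F_i(\cdot;\xi)$ after taking expectations. The proof of Lemma A.3 allows independent randomness at each hop, so it applies with $\xi$ included in that randomness.

Conditioning on the path and using Lemma A.2 gives $\mathbb E_\pi(Z_b)_j^2\le(C\kappa_j\sigma_j^2+\varsigma_j^2)/b$. Hence $W\le C\Psi$ for the modified $\Psi$.

Given the path, the expectation of $\max_x\langle Z,x^*-x\rangle$ lies in $[0,2G_*D]$, so (13) still holds. The rest of Section A.2 is unchanged. ∎

## D. Proofs of the Technical Lemmas

### D.1. Proof of Lemma A.1

By irreducibility, $(I-P)u=g$ has a solution, unique up to an additive constant. Choose the constant so that zero is a median of $u$ on $\mathcal S$. The sets
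$$A_-=\mathcal S\cap\{u\le0\},\qquad A_+=\mathcal S\cap\{u\ge0\}$$
each have mass at least $\pi(\mathcal S)/2$. Thus $H(A_\pm)\le2\kappa(\mathcal S)/\pi(\mathcal S)$. Identity (9) with $A_-$ gives the required upper bound on $u(i)$, and with $A_+$ the lower bound.

Now take the set $\mathcal S_j$ attaining $h$, and put $\bar P=\frac1b\sum_{t<b}P^t$. For $b\ge8h$,
$$\|\bar Pg\|_\infty=\frac{\|u-P^bu\|_\infty}b\le\frac{4h}b\|g\|_\infty\le\tfrac12\|g\|_\infty.$$
The function $\bar Pg$ again has mean zero, so this estimate can be iterated. The wait has transition matrix $\bar P^{4s}$. Taking $g=1_A-\pi(A)$ for arbitrary $A$ finishes the proof. ∎

### D.2. Proof of Lemma A.2

Within this proof, $\kappa=\kappa(\mathcal S)$ and $h=\kappa/\pi(\mathcal S)\ge1$. Inner products and the norm $\|\cdot\|$ are those of $L^2(\pi)$. Set
$$\varepsilon=\frac1{64h},\qquad\rho=1-\varepsilon,\qquad R=(I-\rho P)^{-1}=\sum_{t\ge0}\rho^tP^t,\qquad Q=\varepsilon R.$$
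The matrix $Q$ is doubly stochastic.

**Step 1: a level-set estimate.** Suppose that $\psi\ge0$, and that $R\psi\ge z>0$ on a nonempty set $A\subseteq\mathcal S$. We claim that

$$z\,\pi(A)\le768\,\kappa\,\pi(\psi).\tag{21}$$

The strong Markov property gives $R\psi(i)\ge z\,\mathbb E_i\rho^{T_A}$. Averaging over $i$ gives $64h\,\pi(\psi)\ge z\,\mathbb E_\pi\rho^{T_A}$.

Put $\bar H=\kappa/\pi(A)\ge\max\{H(A),h\}$, $k=\lceil h\rceil$, and $q=\lceil2\bar H/h\rceil\le3\bar H/h$. Markov's inequality and a union bound over $q$ stationary windows of length $k$ give
$$\tfrac12\le\mathbb P_\pi(T_A\le qk)\le q\,\mathbb P_\pi(T_A\le k).$$
Since $\rho^k\ge1/2$, we obtain $\mathbb E_\pi\rho^{T_A}\ge h\pi(A)/(12\kappa)$. This proves (21).

**Step 2: an energy estimate.** Let $v=R|\phi|$ and $\mathcal E=\langle|\phi|,v\rangle$, and fix $z>0$. The function $R(|\phi|1_{\{v\le z\}})$ is at most $z$ on $\{v\le z\}$. Stopping the walk when it first enters that set shows that the function is at most $z$ everywhere.

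Hence $\psi=|\phi|1_{\{v>z\}}$ satisfies $R\psi\ge z$ on $\{v>2z\}$. By (21),
$$z\,\pi(\mathcal S\cap\{v>2z\})\le768\,\kappa\,\pi(|\phi|1_{\{v>z\}}).$$
Integrating over $z>0$ gives $\frac18\pi(1_{\mathcal S}v^2)\le768\kappa\mathcal E$. Since $\phi$ vanishes outside $\mathcal S$, we also have $\mathcal E^2\le\pi(\phi^2)\,\pi(1_{\mathcal S}v^2)$. Therefore

$$\mathcal E\le6144\,\kappa\,\pi(\phi^2).\tag{22}$$

**Step 3: short sums.** If $b\le h$, then $\rho^t\ge1/2$ for $t<b$. Thus
$$\operatorname{Var}_\pi\Big(\sum_{t=1}^b\phi(i_t)\Big)\le2b\sum_{t=0}^{b-1}\langle|\phi|,P^t|\phi|\rangle\le4b\,\mathcal E.$$

**Step 4: long sums.** Since $R(I-P)=I-QP$, any solution of $(I-P)u=g$ satisfies

$$Rg=u-QPu.\tag{23}$$

Using the solution from Lemma A.1, we get $\|Qg\|_\infty\le4h\varepsilon\|g\|_\infty=\|g\|_\infty/16$ for every mean-zero $g$. So the absolute row sums of $Q-\Pi$ are at most $1/8$. Its absolute column sums are at most $2$. Schur's test gives $\|Q-\Pi\|_2\le1/2$.

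Now take $g=\phi-\pi(\phi)$, and let $u$ be the solution with $\pi(u)=0$. By (23), $\|u\|\le2\|Rg\|$. Moreover,
$$\langle g,Rg\rangle=\langle\phi,R\phi\rangle-\pi(\phi)^2/\varepsilon\le\mathcal E.$$
For all $w$ we have $\langle(I-\rho P)w,w\rangle\ge\varepsilon\|w\|^2$. Taking $w=Rg$ and $w=R^\top g$ shows that both $\|Rg\|^2$ and $\|R^\top g\|^2$ are at most $\mathcal E/\varepsilon$. Using (23) again,
$$\|u\|^2\le256h\,\mathcal E,\qquad\langle g,u\rangle=\langle g,Rg\rangle+\varepsilon\langle R^\top g,Pu\rangle\le3\mathcal E.$$

Finally,
$$\sum_{t=1}^bg(i_t)=u(i_1)-u(i_{b+1})+\sum_{t=1}^b\big(u(i_{t+1})-Pu(i_t)\big).$$
The last sum is a martingale. Under stationarity, each increment has variance $\|u\|^2-\|Pu\|^2=2\langle g,u\rangle-\|g\|^2\le6\mathcal E$. The variance of the left side is therefore at most
$$8\|u\|^2+12b\,\mathcal E\le(2048h+12b)\,\mathcal E.$$
For $b>h$ this is at most $Cb\,\mathcal E$. Together with Step 3 and (22), this proves the lemma. ∎

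### D.3. Proof of Lemma A.3

First suppose that the walk is stationary, and write $\phi(i,X)=\nabla f_i(X)-\nabla f_i(x')$. Convexity gives $\Delta(X)\le\Delta(x)+\Delta(x')$. Hence (10) yields
$$\mathbb E\|\phi\|^2\le8L(\Delta(x)+\Delta(x')).$$
The coordinate $\phi_j$ vanishes for $i\notin\mathcal S_j$, so
$$\mu_j^2\le\pi(\mathcal S_j)\,\mathbb E\phi_j^2\le\frac\kappa h\,\mathbb E\phi_j^2.$$
Summing over $j$ proves the bound on $\|\mu\|^2$.

Let $\bar\phi_j(i)=\mathbb E_X\phi_j(i,X)$. Conditioning on the path and applying Lemma A.2 gives
$$\operatorname{Var}(\bar g_j)\le\frac{C\kappa_j\,\pi(\bar\phi_j^2)+\mathbb E\operatorname{Var}(\phi_j\mid i)}b\le\frac{C\kappa\,\mathbb E\phi_j^2}b.$$
This proves the variance bound in the stationary case.

By Lemma A.1, the law of the actual batch is within $16^{-s}$ of the stationary law. Since $\|\phi\|\le LD$, the mean of $\bar g$ changes by at most $2LD16^{-s}$. The expectation of $\|\bar g-\mu\|^2$ changes by at most $4L^2D^216^{-s}$, which is at most $4\kappa L\lambda/b$ because $b\le8^s$. ∎

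### D.4. Proof of Lemma A.4

Put $M_k=\sqrt{v^k}/D$ and $\Phi_k(x)=\langle ka+u^k,x\rangle+\frac{M_k}2\|x-y\|^2$. The point $x^k$ minimizes $\Phi_{k-1}+\langle a,\cdot\rangle$ over $\mathcal K$, and this function is $M_{k-1}$-strongly convex. Since $M_k\ge M_{k-1}$, every $x\in\mathcal K$ satisfies
$$\Phi_k(x)\ge\Phi_{k-1}(x^k)+\langle a+g^k,x^k\rangle+\langle g^k,x-x^k\rangle+\frac{M_{k-1}}2\|x-x^k\|^2.$$

If $g^k=0$, the last two terms are nonnegative. Otherwise, using either $\|x-x^k\|\le D$ or Young's inequality, their sum is at least
$$-\frac{D\|g^k\|^2}{\max\{\|g^k\|,2\sqrt{v^{k-1}}\}}\ge-\frac{2D\|g^k\|^2}{\sqrt{v^k}+\sqrt{v^{k-1}}}=-2D\big(\sqrt{v^k}-\sqrt{v^{k-1}}\big).$$
Minimize over $x$ and sum over $k$, starting from $\Phi_0=0$. This gives
$$\sum_{k=1}^N\langle a+g^k,x^k\rangle\le\Phi_N(x^*)+2D\sqrt{v^N}\le\sum_{k=1}^N\langle a+g^k,x^*\rangle+\tfrac52D\sqrt{v^N}.\qquad∎$$
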